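# EXACT CONDITIONS FOR STRONG POINTWISE CONSISTENCY IN A CLASS OF RECURSIVE ESTIMATORS OF A MULTIPLE REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Isogai's recursive kernel estimators of $m(x)=E[Y|X=x]$ on $R^p$, with general deterministic gains $a_n$ and an arbitrary distribution of $X$. The kernel is bounded away from zero near the origin and decays faster than any power. The bandwidths $h_n$ are at least halved when $n$ is multiplied by a fixed constant, and the gains obey mild growth conditions.

For each distribution of $X$ and each moment condition of polynomial growth, we determine, up to a null set, the points at which the estimator is strongly consistent for all responses satisfying that condition. When $a_n$ is of order $1/n$ and $nh_n^p$ grows polynomially on all scales, we deduce a necessary and sufficient series test for strong universal pointwise consistency.

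For $a_n=a/n$ and $h_n=n^{-r/p}$, with $0<a\le1$ and $0<r<1$, the test is passed exactly when $a\le 1-r$. Thus the coefficient that minimizes Isogai's asymptotic variance is the largest one having this property, and the estimator of Ahmad and Lin, which has $a=1$, does not have it.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^p\times R$, with $E|Y|<\infty$. The law $\mu$ of $X$ is called the design; it need not have a density. Let $K$ be a probability density on $R^p$, and put $K_n(x,u)=K((x-u)/h_n)$. Starting from $m_0=0$ and $f_0=c>0$, we estimate $m(x)=E[Y|X=x]$ by

$$
\begin{aligned}
f_n(x)&=(1-a_n)f_{n-1}(x)+a_nh_n^{-p}K_n(x,X_n),\\
m_n(x)&=m_{n-1}(x)+a_nh_n^{-p}K_n(x,X_n)\{Y_n-m_{n-1}(x)\}/f_n(x).
\end{aligned}\tag{1.1}
$$

Here $0<a_1\le1$, $0<a_n<1$ for $n\ge2$, and $0/0=0$. Put $\gamma_n=\prod_{j=2}^n(1-a_j)$ and $c^*=(1-a_1)c$. Induction gives

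$$
m_n(x)=\frac{\sum_{j\le n}w_jY_jK_j(x,X_j)}{c^*+\sum_{j\le n}w_jK_j(x,X_j)},\qquad w_j=\frac{a_j}{\gamma_jh_j^p}.\tag{1.2}
$$

The weights $w_j=h_j^{-p}$ give the estimator of Ahmad and Lin [1], and constant weights give that of Devroye and Wagner [4].

Isogai [9] introduced (1.1) with $a_n=a/n$. Assuming a joint density, $E[Y^2]<\infty$ and $\sum(n^2h_n^p)^{-1}<\infty$, he proved strong consistency at suitable points of continuity. For smooth densities and $h_n=n^{-r/p}$ with $p/(p+4)<r<1$, he showed that $a=1-r$ minimizes the asymptotic variance.

Later work sought results valid for every design. An estimator is *strongly universally pointwise consistent* if $m_n(x)\to m(x)$ with probability one (w.p.1) at $\mu$-almost every $x$, for every distribution with $E|Y|<\infty$; see Algoet and Györfi [2] and Chapter 25 of [7]. Krzyżak and Pawlak [11] and Greblicki and Pawlak [6] proved distribution-free theorems for recursive estimators under stronger moment assumptions. The second of these papers gives necessary and sufficient bandwidth conditions for constant weights. The result closest to ours is that of Walk [12], who established strong universal pointwise consistency for constant weights, and also for the recursion of Révész. We know of no earlier characterization of the gains for which (1.1) has this property.

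We answer two questions. First, for a given design, at which points is (1.1) consistent for all responses with a given moment? Let $S(x,h)$ be the closed ball, and define

$$
b_n(x)=\mu(S(x,h_n)),\qquad D_n(x)=\sum_{j\le n}w_jb_j(x),\qquad e_n(x)=D_n(x)/w_n,
$$

$$
N_x(y)=\sum_{n\ge1}b_n(x)\,1\{e_n(x)\le y\}.\tag{1.3}
$$

The number $e_n(x)$ is an effective sample size: one response of that size near $x$ moves $m_n(x)$ by an amount of order one. Under conditions (K), (H), (A) and (F) of Section 2, we show that $E[\Phi(|Y|)]<\infty$ guarantees consistency exactly at the points where $N_x(y)=O(\Phi(y))$, up to a $\mu$-null set.

Second, which gains work for every design? Let

$$
T(n,t)=\inf\{m\ge n:w_m\ge tw_n\},\qquad \inf\emptyset=\infty .
$$

Under (K), (H) and the regularity condition (R) of Section 4, we show that (1.1) is strongly universally pointwise consistent if and only if

$$
\sum_{n\ge1}1/T(n,t)<\infty\quad\text{for some }t>1 .
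$$

We also obtain the corresponding test for moments of logarithmic type.

For a point mass $\mu$, (1.3) is the counting function in the weighted strong law of Jamison, Orey and Pruitt [10], who allow arbitrary weights. We borrow from them the truncation at the level $e_n$. Integrating the resulting series over $x$ and applying a covering argument follows Walk [12]. The nested rare cells of Lemma 4.3 resemble the classical $L\log L$ examples for maximal functions. We do not treat kernels with heavy tails, bandwidths decreasing more slowly than every power, or random gains.

Section 2 contains the conditions and some lemmas. A fixed design is treated in Section 3, and all designs at once in Section 4. Section 5 returns to Isogai's coefficient $a$.

## 2. Preliminaries and Auxiliary Results

The following conditions are in force throughout.

**(K)** $K(z)\ge\kappa>0$ for $\|z\|\le1$, and $\sup_z(1+\|z\|)^\alpha K(z)<\infty$ for every $\alpha>0$.

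**(H)** $\{h_n\}$ is nonincreasing, and there is an integer $B\ge2$ such that $h_{Bn}\le h_n/2$ for all $n$.

**(A)** $\sum a_n=\infty$ and $a_n/h_n^p\to0$. For some $A\ge2$, $w_m\le Aw_n$ whenever $n\le m\le 2n$.

**(F)** $\Phi(y)=y\phi(y)$, where $\phi:[0,\infty)\to[1,\infty)$ is nondecreasing and $\phi(2y)/\phi(y)$ is bounded.

The radius $1$ in (K) is only a normalization, since $K$ and $h_n$ can be rescaled together without changing (1.1). Thus the window, Epanechnikov and Gaussian kernels are admitted, and no symmetry or monotonicity of $K$ is required.

The letter $C$ denotes positive constants that may change from line to line. We write $u_n\asymp v_n$ if the ratio is bounded away from $0$ and $\infty$. By (F), there is $\beta\ge1$ such that

$$
\Phi(ty)\le C\max(t,t^\beta)\Phi(y)\qquad(t,y\ge0).\tag{2.1}
$$

Since $a_j/\gamma_j=\gamma_j^{-1}-\gamma_{j-1}^{-1}$ for $j\ge2$, we have

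$$
a_1\gamma_n^{-1}\le\sum_{j\le n}w_jh_j^p\le\gamma_n^{-1}.\tag{2.2}
$$

DEFINITION 2.1. The estimator is *$\Phi$-consistent for $\mu$* if $m_n(x)\to m(x)$ w.p.1 for $\mu$-a.e. $x$, whenever $X$ has law $\mu$ and $E[\Phi(|Y|)]<\infty$. It is *universally $\Phi$-consistent* if this holds for every $\mu$.

The case $\phi\equiv1$ is strong universal pointwise consistency.

LEMMA 2.1. (i) *If $g$ is $\mu$-integrable, then for $\mu$-a.e. $x$,*

$$\int_{S(x,h)}|g(u)-g(x)|\,\mu(du)=o(\mu(S(x,h)))\quad\text{as }h\to0.$$

(ii) *For $\mu$-a.e. $x$ we have $\inf_n b_n(x)/h_n^p>0$, $D_n(x)\to\infty$ and $e_n(x)\to\infty$.*

(iii) *For $0<s\le t$ and $\eta>0$,*

$$\mu\{x:\mu(S(x,s))\le\eta\,\mu(S(x,t))\}\le C\eta\,(t/s)^p .$$

PROOF. Part (i) is the Lebesgue–Besicovitch theorem ([5], Section 1.7). The first assertion of (ii) follows from Lemma 2.2 of Devroye [3]. With (2.2) it gives $D_n(x)\ge c(x)\gamma_n^{-1}$ and $e_n(x)\ge c(x)h_n^p/a_n$ for some $c(x)>0$. Both bounds tend to infinity by (A).

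For (iii), partition $R^p$ into cubes of diameter $s$. If a cube $I$ meets the set in question, then $\mu(I)\le\eta\mu(I^*)$, where $I^*$ is the closed $t$-neighbourhood of $I$. Each point belongs to at most $C(t/s)^p$ of the sets $I^*$. Summing over the cubes proves (iii).

The next lemma expresses a feature peculiar to recursion. A dilated ball was already used at a comparable earlier time, so $D_n$ has a doubling property even when $\mu$ has none.

LEMMA 2.2. *For $t\ge1$ put $B_t=B^{\lceil\log_2t\rceil}$, and for $j\ge B_t$ put $j'=\lfloor j/B_t\rfloor$. There is $\sigma>0$ such that*

$$
B_t\le Ct^\sigma,\qquad th_j\le h_{j'},\qquad w_j\le Ct^\sigma w_{j'} .\tag{2.3}
$$

*Moreover, for every finite measure $\nu$ and all $x,n$,*

$$
\sum_{j\le n}w_j\nu(S(x,th_j))\le Ct^{2\sigma}\Big\{\nu(R^p)+\sum_{j\le n}w_j\nu(S(x,h_j))\Big\}.\tag{2.4}
$$

PROOF. Since $B_tj'\le j\le2B_tj'$, we obtain (2.3) by iterating (H) and the last part of (A). In the same way, $w_j\le Ct^\sigma w_1$ for $j<B_t$. Each $j'$ arises from at most $B_t$ indices $j$, so (2.4) follows.

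Put $\kappa_0=\sup K$, and $\kappa_i=\sup\{K(z):\|z\|>2^{i-1}\}$ for $i\ge1$. By (K), $\sum_i\kappa_i2^{\alpha i}<\infty$ for every $\alpha$. Also put

$$\bar D_n(x)=\sum_{j\le n}w_jE[K_j(x,X)].$$

LEMMA 2.3. *We have $\kappa D_n(x)\le\bar D_n(x)\le C(1+D_n(x))$. If $g$ is $\mu$-integrable, then for $\mu$-a.e. $x$,*

$$
\sum_{j\le n}w_j\int K_j(x,u)|g(u)-g(x)|\,\mu(du)=o(D_n(x)).
$$

PROOF. The lower bound is immediate from (K). Since $K(z)\le\sum_i\kappa_i1\{\|z\|\le2^i\}$, (2.4) yields

$$
\sum_{j\le n}w_j\int K_j(x,u)\,\nu(du)\le C\Big\{\nu(R^p)+\sum_{j\le n}w_j\nu(S(x,h_j))\Big\}.
$$

The choice $\nu=\mu$ gives the upper bound. For the last assertion, take $\nu=|g-g(x)|\mu$ and use Lemma 2.1(i), (ii) and the Toeplitz lemma.

LEMMA 2.4. *Let $0<D_1\le D_2\le\cdots\to\infty$, and let $V_j$ be independent with $|V_j|\le1$. Suppose that $\sum_{j\le n}D_jE|V_j|=O(D_n)$, and that $\sum_jE|V_j|^q<\infty$ for some $q\ge2$. Then*

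$$\sum_{j\le n}D_j(V_j-EV_j)=o(D_n)\quad\text{w.p.1.}$$

PROOF. Let $I_s=\{j:2^s\le D_j<2^{s+1}\}$, and put $U_j=2^{-s}D_jV_j$ for $j\in I_s$. Write $\delta_s=\sum_{I_s}E|V_j|^q$. The sums $\sum_{I_s}E|U_j|$ are bounded in $s$, so Hölder's inequality gives

$$
\sum_{I_s}EU_j^2\le\Big(\sum_{I_s}E|U_j|\Big)^{\frac{q-2}{q-1}}\Big(\sum_{I_s}E|U_j|^q\Big)^{\frac1{q-1}}\le C\delta_s^{1/(q-1)} .
$$

Let $M_s$ be the largest absolute partial sum of $U_j-EU_j$ within $I_s$, and let $Q=2(q-1)\ge q$. The inequalities of Doob and Rosenthal ([8], Chapter 2) give

$$
EM_s^Q\le C\Big\{\sum_{I_s}E|U_j|^Q+\Big(\sum_{I_s}EU_j^2\Big)^{Q/2}\Big\}\le C\delta_s .
$$

Hence $M_s\to0$ w.p.1. For $n\in I_s$, the sum in the lemma divided by $D_n$ is at most $\sum_{s'\le s}2^{s'-s}M_{s'}$ in absolute value, and this tends to zero.

LEMMA 2.5. *Let $\{\mathcal F_n\}$ be a filtration. Suppose that $A_n\in\mathcal F_n$ is independent of $\mathcal F_{n-1}$, and that $\sum P(A_n)=\infty$. Let $F_n\in\mathcal F_{n-1}$ satisfy $P(F_n)\ge1-\varepsilon$ for large $n$. Then $A_n\cap F_n$ occurs infinitely often with probability at least $1-\varepsilon$.*

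PROOF. By Lévy's conditional Borel–Cantelli lemma, the event in question coincides w.p.1 with $\{Z=\infty\}$, where $Z=\sum P(A_n)1_{F_n}$. If $P(Z\le M)>\varepsilon$ for some $M$, then

$$M\ge E[Z;Z\le M]=\sum_n P(A_n)P(F_n\cap\{Z\le M\})=\infty,$$

which is impossible.

## 3. Strong pointwise consistency for a given design

Fix $\mu$, and define the exceptional set

$$
\mathcal E=\Big\{x:\ \sup_{y\ge1}N_x(y)/\Phi(y)=\infty\Big\}.
$$

By (2.1), the supremum may be restricted to powers of $2$, so $\mathcal E$ is a Borel set.

Let $G_M$ be the set of $x$ such that $\inf_ne_n(x)\ge1/M$ and $N_x(2^i)\le M\Phi(2^i)$ for all integers $i$. By Lemma 2.1(ii), $\mu$-almost every $x\notin\mathcal E$ lies in some $G_M$.

The function $N_x$ counts the observations that can disturb the estimate at $x$. The following lemma turns a bound on it into a bound on the points that an observation at $u$ can disturb.

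LEMMA 3.1. *For all $u\in R^p$, $t\ge1$ and $z\ge0$,*

$$
\sum_{j\ge1}\mu\{x\in G_M:\|x-u\|\le th_j,\ e_j(x)\le z\}\le Ct^{4\sigma\beta}\Phi(z),
$$

*where $C$ may depend on $M$.*

PROOF. We may assume $z\ge1/M$, since otherwise all the sets are empty. Let $J$ be any finite set of indices whose sets are nonempty, and choose a point $x_j$ in the $j$th set. Let $x^*$ be the point chosen for the largest index in $J$.

For $j\in J$ we have $\|x^*-u\|\le th_j$ and $\|x^*-x_j\|\le2th_j$. Hence $S(x^*,h_i)\subset S(x_j,3th_i)$ for every $i\le j$. Since $D_j(x_j)\ge D_1(x_j)\ge w_1/M$, (2.4) gives

$$D_j(x^*)\le Ct^{2\sigma}D_j(x_j)\le Ct^{2\sigma}zw_j.$$

Now apply (2.3) with $2t$ in place of $t$. For $j\in J$ with $j\ge B_{2t}$, it yields

$$
\mu(S(u,th_j))\le\mu(S(x^*,2th_j))\le b_{j'}(x^*),\qquad e_{j'}(x^*)\le\frac{D_j(x^*)}{w_{j'}}\le Ct^{3\sigma}z .
$$

Each $j'$ arises at most $B_{2t}$ times. Therefore

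$$
\sum_{j\in J}\mu(S(u,th_j))\le B_{2t}\{1+N_{x^*}(Ct^{3\sigma}z)\}\le Ct^{4\sigma\beta}\Phi(z),
$$

by $x^*\in G_M$, (2.1) and $\Phi(z)\ge1/M$. Since $J$ was arbitrary, the lemma follows.

THEOREM 3.1. *Assume (K), (H), (A) and (F), and let $\mu$ be any design.*

(i) *If $E[\Phi(|Y|)]<\infty$, then $m_n(x)\to m(x)$ w.p.1 for $\mu$-a.e. $x\notin\mathcal E$.*

(ii) *There is a response $Y\ge0$ with $E[\Phi(Y)]<\infty$ such that $\limsup m_n(x)=\infty$ w.p.1 for $\mu$-a.e. $x\in\mathcal E$.*

*In particular, the estimator is $\Phi$-consistent for $\mu$ if and only if $\mu(\mathcal E)=0$.*

PROOF OF (i). Fix $M$, put $q=\beta+1$, and let

$$V_j(x)=Y_jK_j(x,X_j)/e_j(x).$$

For $s\ge0$ and $e>0$ we have

$$\min\{1,(s/e)^q\}\le2^q\sum_{l\ge0}2^{-lq}1\{e\le2^ls\}.$$

Also $K_j(x,u)\le\kappa_i$ for the least $i\ge0$ such that $\|x-u\|\le2^ih_j$. Hence, by Lemma 3.1 and (2.1), for every $(u,y)$,

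$$
\sum_j\int_{G_M}\min\Big\{1,\Big(\frac{|y|K_j(x,u)}{e_j(x)}\Big)^q\Big\}\mu(dx)
\le C\sum_{i,l\ge0}2^{4\sigma\beta i}2^{-lq}\Phi(2^l\kappa_i|y|)\le C\Phi(|y|).
$$

Integrating with respect to the law of $(X,Y)$, we find that

$$
\sum_jE\min\{1,|V_j(x)|^q\}<\infty\quad\text{for $\mu$-a.e. }x\in G_M.\tag{3.1}
$$

Fix such an $x$ outside the countably many null sets arising below, and omit it from the notation. Let $V_j'=V_j1\{|V_j|\le1\}$. By (3.1), $V_j=V_j'$ for all large $j$ w.p.1. Lemma 2.3, with $g(u)=E[|Y|\,|X=u]$, gives $\sum_{j\le n}D_jE|V_j|=O(D_n)$. Thus Lemma 2.4 applies to $V_j'$, and

$$
\sum_{j\le n}D_j(V_j-EV_j')=o(D_n)\quad\text{w.p.1.}\tag{3.2}
$$

For an integer $L$, let $g_L(u)=E[|Y|1\{|Y|>L\}|X=u]$. Since $e_j\to\infty$, the inequality $|V_j|>1$ forces $|Y_j|>L$ for large $j$. By Lemma 2.3,

$$
\limsup_nD_n^{-1}\sum_{j\le n}D_j|EV_j-EV_j'|\le Cg_L(x).
$$

The right side tends to zero as $L\to\infty$, so $EV_j'$ may be replaced by $EV_j$ in (3.2). Lemma 2.3 with $g=m$ now gives

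$$
\sum_{j\le n}w_jY_jK_j(x,X_j)=m(x)\bar D_n+o(D_n)\quad\text{w.p.1.}
$$

Applied to the response $1$, the same argument shows that the denominator of (1.2) is $\bar D_n+o(D_n)$ w.p.1. Since $\bar D_n\ge\kappa D_n$ and $M$ is arbitrary, (i) follows.

PROOF OF (ii). Remove from $\mathcal E$ the null set on which Lemma 2.1(ii) fails. For $u\in\mathcal E$ and an integer $g\ge1$, put

$$
N_u^g(y)=\sum_{n\ge g}b_n(u)1\{e_n(u)\le y\}.
$$

This is finite and at least $N_u(y)-g$. Let $y_g(u)$ be the least $y\in\{1,2,4,\dots\}$ such that $N_u^g(y)\ge2^{g(\beta+1)}\Phi(y)$, and put

$$q_g(u)=1/N_u^g(y_g(u))\le1.$$

With $U$ uniform on $(0,1)$ and independent of $X$, define

$$
Y=\sup_{g\ge1}\,2^gy_g(X)\,1\{X\in\mathcal E,\ U\le q_g(X)\}.
$$

By (2.1), $E[\Phi(Y)]\le C\sum_g2^{g\beta}2^{-g(\beta+1)}<\infty$.

For an integer $\lambda\ge1$, let

$$A_n(x)=\{\|X_n-x\|\le h_n,\ Y_n\ge\lambda e_n(x)\}.$$

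We claim that

$$
\sum_nP(A_n(x))=\infty\quad\text{for $\mu$-a.e. }x\in\mathcal E.\tag{3.3}
$$

Otherwise the sum is bounded on a set $H\subset\mathcal E$ with $\mu(H)>0$. By dominated convergence,

$$
I_g:=\int_H\sum_{n\ge g}P(A_n(x))\,\mu(dx)\to0 .
$$

If $\|x-u\|\le h_n$ and $D_n(u)\ge1$, then (2.4) with $t=2$ gives $e_n(x)\le C_1e_n(u)$. Hence, once $2^g\ge C_1\lambda$, Fubini's theorem yields

$$
\begin{aligned}
I_g&\ge\int_{H\cap\{D_g\ge1\}}q_g(u)\sum_{n\ge g}1\{e_n(u)\le y_g(u)\}\,\mu(H\cap S(u,h_n))\,\mu(du)\\
&\ge\int_{H\cap\{D_g\ge1\}}\ \inf_{n\ge g}\frac{\mu(H\cap S(u,h_n))}{b_n(u)}\,\mu(du).
\end{aligned}
$$

By Lemma 2.1(i) and (ii), the last integral tends to $\mu(H)>0$. This contradiction proves (3.3).

Fix $x\in\mathcal E$ satisfying (3.3) for every $\lambda$, and let $\hat D_n$ be the denominator of (1.2). By Lemma 2.3 and Markov's inequality, the event $F_n=\{\hat D_{n-1}\le tD_n\}$ has probability at least $1-C/t$ for large $n$.

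Since $w_n/D_n\to0$, we have $\hat D_n\le(t+1)D_n$ on $F_n$ for large $n$. All responses are nonnegative, so on $A_n(x)\cap F_n$,

$$
m_n(x)\ge\frac{\kappa\lambda D_n}{\hat D_n}\ge\frac{\kappa\lambda}{t+1}.
$$

Lemma 2.5 gives $P\{\limsup m_n(x)\ge\kappa\lambda/(t+1)\}\ge1-C/t$. Letting $\lambda\to\infty$ and then $t\to\infty$ completes the proof.

COROLLARY 3.1. *Assume (K), (H), (A) and (F). If $\mu$ has a density, then the estimator is $\Phi$-consistent for $\mu$ if and only if*

$$
\sum_nh_n^p\,1\{h_n^p/a_n\le y\}=O(\Phi(y))\quad\text{as }y\to\infty.\tag{3.4}
$$

PROOF. For $\mu$-a.e. $x$ we have $b_n(x)\asymp h_n^p$. Then $e_n(x)\asymp h_n^p/a_n$ by (2.2). Apply Theorem 3.1 and (2.1).

REMARK 3.1. Let $a_n=a/n$, and let $h_n$ be nonincreasing with $h_n^p\asymp(\log n)^s/n$ for $n\geq 2$, where $s>0$. Conditions (H) and (A) hold, and the sum in (3.4) is of order $y^{1+1/s}$. For a design with a density, $E|Y|^q<\infty$ therefore guarantees consistency almost everywhere exactly when $q\ge1+1/s$. Isogai's conditions, which concern individual points of continuity, correspond to $s>1$ and $q=2$.

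COROLLARY 3.2. *Assume (K), (H) and (A). If $\sup_{m\ge n}w_m/w_n<\infty$, then the estimator is strongly universally pointwise consistent.*

PROOF. If $e_n(x)\le y$, then $\sum_{j\le n}b_j(x)\le Ce_n(x)\le Cy$. Thus $N_x(y)\le Cy$ for every design, and Theorem 3.1 applies.

For constant weights, Corollary 3.2 overlaps Walk's theorem [12].

## 4. Universal consistency

In this section we impose two further conditions.

**(R)** $a_n\asymp1/n$, and for some $\rho<1$, $(h_n/h_m)^p\le C(m/n)^\rho$ for all $m\ge n$.

**(F′)** $\phi(y^2)\le C\phi(y)$ for $y\ge1$.

Conditions (H) and (R) imply $w_m\asymp w_n$ uniformly for $n\le m\le2n$, and they imply (A). The sequence $na_n$ may oscillate in any manner between two positive bounds.

We pass to dyadic times by putting

$$
\omega_k=w_{2^k},\qquad \phi_k=\phi(2^k),\qquad \tau(k,s)=\inf\{l\ge0:\omega_{k+l}\ge2^s\omega_k\}.
$$

LEMMA 4.1. *The following statements are equivalent.*

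(a) *$\sum_n1/T(n,t^{\phi(n)})<\infty$ for some $t>1$.*

(b) *$\sum_k2^{-\delta\tau(k,\lambda\phi_k)}<\infty$ for some $\delta,\lambda>0$.*

(c) *For every $\varepsilon>0$ there is $\lambda>0$ such that $\sum_k2^{-\varepsilon\tau(k,\lambda\phi_k)}<\infty$.*

PROOF. For $2^k\le n<2^{k+1}$ we have $w_n\asymp\omega_k$ and $\phi(n)\asymp\phi_k$. Hence, for $s>0$,

$$2^{k+\tau(k,s-C)}\le T(n,2^s)\le2^{k+\tau(k,s+C)}.$$

Thus (a) is equivalent to (b) with $\delta=1$. It remains to derive (c) from (b).

Write $\tau_k=\tau(k,\lambda\phi_k)$. By (F′), $\phi_l\le C_0\phi_k$ for $l\le2k$. Put $\lambda_1=\lambda C_0+\log_2A$. Choose an integer $i\ge2\delta/\varepsilon$ and a number $\lambda'>i\lambda_1$, and let $\tau'_k=\tau(k,\lambda'\phi_k)$.

The terms $2^{-\varepsilon\tau_k'}$ with $\tau_k'>k$ have a finite sum. Suppose that $\tau_k'\le k$, and define $k_0=k$ and $k_{j+1}=k_j+\tau_{k_j}$. On $[k_j,k_{j+1}]$ the sequence $\omega$ is at most $A2^{\lambda\phi_{k_j}}\omega_{k_j}$. Induction on $j\le i$ therefore gives

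$$\omega_l\le2^{j\lambda_1\phi_k}\omega_k\quad(k\le l\le k_j),\qquad k_j<k+\tau_k'\le2k.$$

So some $l\in[k,k+\tau_k']$ has $\tau_l\le\tau_k'/i$, and

$$
2^{-\varepsilon\tau_k'}\le\sum_{l\ge k}2^{-\varepsilon(l-k)/2}\,2^{-\delta\tau_l}.
$$

The right side is summable over $k$ by (b). This proves (c).

LEMMA 4.2. *If the statements of Lemma 4.1 hold, then $\mu(\mathcal E)=0$ for every design.*

PROOF. Let $\varepsilon=(1-\rho)/2$, choose $\lambda$ by (c), and write $\tau_k=\tau(k,\lambda\phi_k)$. Put $v_k(x)=2^kb_{2^k}(x)$. By Lemma 2.1(iii) and (R),

$$
\mu\{x:v_{k+l}(x)\le2^{\varepsilon l}v_k(x)\}\le C2^{(\varepsilon-1+\rho)l}=C2^{-\varepsilon l}.
$$

These bounds have a finite sum over the pairs $(k,l)$ with $l\ge\tau_k$. Hence, for $\mu$-a.e. $x$, there is $k_0$ such that

$$
v_{k+l}>2^{\varepsilon l}v_k\qquad(k\ge k_0,\ l\ge\tau_k).\tag{4.1}
$$

By Lemma 2.1(ii) and (R), we may also assume $v_k\ge c(x)2^{(1-\rho)k}$. Fix such an $x$.

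Let $W_k=\sum_{i=1}^k\omega_iv_i$. By (A), $D_{2^k}\ge W_k/(2A)$. For large $y$, put

$$z=2A^2y,\qquad J=\{k\ge1:W_k\le z\omega_k\}.$$

If $k\ge1$, $2^k\le n<2^{k+1}$ and $e_n\le y$, then $k\in J$. Consequently

$$
N_x(y)\le1+\sum_{k\in J}v_k.\tag{4.2}
$$

For $k\in J$ we have $v_k\le z$. Thus $k^*=\max J$ is $O(\log y)$, and $\phi_{k^*}=O(\phi(y))$ by (F′).

The indices $k<k_0$ contribute at most $2^{k_0}$ to (4.2). If $k\ge k_0$ and $k^*-k\ge\tau_k$, then $v_k\le2^{-\varepsilon(k^*-k)}z$ by (4.1). These indices contribute at most $Cz$.

Let $J'$ be the rest of $J$, and put $\Lambda=\lambda\phi_{k^*}$. By the definition of $\tau_k$,

$$\omega_k\ge2^{-\Lambda}\omega_{k^*}\qquad(k\in J').$$

If $\sum_{J'}v_k<z$, there is nothing more to prove. Otherwise, let $k'$ be the first index at which the partial sum over $J'$ reaches $z$. That partial sum is at most $2z$, and

$$
W_{k'}\ge2^{-\Lambda}\omega_{k^*}z\ge2^{-\Lambda}W_{k^*}.
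$$

For $k\in J$ with $k>k'$,

$$
v_k=\frac{W_k-W_{k-1}}{\omega_k}\le z\,\frac{W_k-W_{k-1}}{W_k}\le z\log\frac{W_k}{W_{k-1}}.
$$

These terms sum to at most $z\log(W_{k^*}/W_{k'})\le z\Lambda$. Altogether $N_x(y)=O(y\phi(y))$, as required.

LEMMA 4.3. *If the statements of Lemma 4.1 fail, then there is a design supported on a line segment such that $\mu(\mathcal E)=1$.*

PROOF. We shall construct a measure for which $e_n(x)$ returns many times to the same level. Write $\eta_k=h_{2^k}$. Choose an integer $d\ge1$ such that $\eta_{k+d}\le\eta_k/4$ for all $k$, and put $Q=A^{d+1}$.

*Step 1: choice of intervals.* Fix $\lambda$, and write $\tau_k=\tau(k,\lambda\phi_k)$. Since (b) fails, $\sum_k4^{-\tau_k}=\infty$.

Take a finite family of intervals $[k,k+\tau_k]$, lying beyond any prescribed point, for which this sum is large. Examine them in order of increasing length, and keep an interval if it is disjoint from those already kept. Every interval then meets a kept interval that is no longer than itself. An interval of length $\tau'$ meets at most $2\tau+1$ intervals of a given length $\tau\ge\tau'$, and

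$$\sum_{\tau\ge\tau'}(2\tau+1)4^{-\tau}\le C2^{-\tau'}.$$

We can therefore arrange that $\sum2^{-\tau_k}\ge1$ over the kept intervals.

Do this successively for all integers $\lambda\ge\log_2(AQ)$. We obtain disjoint intervals whose parameters $\lambda$ tend to infinity and whose lengths $\tau$ satisfy

$$
\sum2^{-\tau}=\infty.\tag{4.3}
$$

*Step 2: the design.* Consider one of these intervals, $[k,k+\tau]$, with parameter $\lambda$. Put $\ell=\lfloor\lambda\phi_k/\log_2(AQ)\rfloor$ and $k_0=k$. Let $k_i$ be the first index after $k_{i-1}$ at which $\omega$ is at least $Q\omega_{k_{i-1}}$.

Since $\omega_{j+1}\le A\omega_j$, we have $k_i-k_{i-1}\ge d+1$ and $\omega_{k_i}<AQ\omega_{k_{i-1}}$. It follows that $k_1,\dots,k_\ell$ exist and that $k_\ell\le k+\tau$.

Attach to $k_0,\dots,k_{\ell-1}$ random digits $\xi_{k_i}\in\{0,1\}$ with

$$P\{\xi_{k_i}=1\}=2^{k_i-k_{i+1}}.$$

Do this in every interval, with all digits independent. Let $\mathcal K$ be the set of positions that carry a digit; any two of them differ by more than $d$. Let $\mu$ be the law of

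$$
X=\Big(2\sum_{j\in\mathcal K}\xi_j\eta_j,\ 0,\dots,0\Big).
$$

Two points whose digits first differ at $j$ are at a distance between $\frac43\eta_j$ and $\frac83\eta_j$. Let $\pi_j(x)$ be the probability that $X$ has the same digits as $x$ at all positions up to $j$. Then

$$
b_n(x)\le\pi_j(x)\quad(n\ge2^j),\qquad\qquad b_n(x)\ge\pi_{j-1}(x)\quad(n\le2^{j-d}).\tag{4.4}
$$

*Step 3: the earlier digits.* For the interval starting at $k$, put

$$
z=2^k\pi_{k-1}(x),\qquad R=\frac1{z\omega_k}\sum_{j<k}\omega_j2^j\pi_j(x).
$$

These quantities depend only on the digits of the preceding intervals.

Each digit between $j$ and $k$ contributes a factor $2$ to $\int(\pi_j/\pi_{k-1})\,d\mu$, so this integral is at most $2^{(k-j)/d}$. By (R), $2^j\omega_j\asymp1/(\gamma_{2^j}\eta_j^p)$. Since $\gamma_n$ decreases,

$$\frac{2^j\omega_j}{2^k\omega_k}\le C\Big(\frac{\eta_k}{\eta_j}\Big)^p\le C4^{-(k-j)/d}.$$

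Thus $\int R\,d\mu\le C$, uniformly over the intervals.

*Step 4: successful intervals.* Call the interval *successful* for $x$ if all its $\ell$ digits equal $1$. This event has probability $2^{k_0-k_\ell}\ge2^{-\tau}$ and is independent of the earlier digits. On it,

$$
2^j\pi_j=z2^{j-k_i}\qquad(k_{i-1}\le j<k_i,\ 1\le i\le\ell).
$$

In the same range $\omega_j\le\omega_{k_i}$. Also, the numbers $\omega_{k_i}$ at least double with $i$.

Let $2^{k_i-d-1}<n\le2^{k_i-d}$, where $1\le i\le\ell$. By (4.4) and (A),

$$
D_n\le A\sum_{j<k_i}\omega_j2^j\pi_j\le A(R+2)z\omega_{k_i},\qquad w_n\ge A^{-d-1}\omega_{k_i},\qquad b_n\ge z2^{-k_i}.
$$

Suppose in addition that $R\le t$, and put $y=A^{d+2}(t+2)z$. Then $e_n\le y$ for all these $n$. Summing $b_n$ over the $\ell$ disjoint blocks gives

$$N_x(y)\ge2^{-d-1}\ell z.$$

Since $z\le2^k$, we have $\Phi(y)\le C_tz\phi_k$. Hence

$$
N_x(y)/\Phi(y)\ge c_t\lambda,\tag{4.5}
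$$

where $c_t>0$ does not depend on the interval.

By (4.3), Step 3 and Lemma 2.5, the set of $x$ having infinitely many successful intervals with $R\le t$ has measure at least $1-C/t$. Along these intervals $\lambda\to\infty$. For almost every such $x$ we also have $y\to\infty$, since $y\ge e_n(x)$. By (4.5), $\mu(\mathcal E)\ge1-C/t$. Letting $t\to\infty$ proves the lemma.

THEOREM 4.1. *Assume (K), (H), (R), (F) and (F′). The estimator (1.1) is universally $\Phi$-consistent if and only if*

$$
\sum_{n\ge1}\frac1{T(n,t^{\phi(n)})}<\infty\quad\text{for some }t>1.\tag{4.6}
$$

*If (4.6) fails, there is a distribution with $X$ supported on a line segment, $Y\ge0$ and $E[\Phi(Y)]<\infty$, such that $\limsup m_n(x)=\infty$ w.p.1 for $\mu$-a.e. $x$.*

PROOF. Combine Lemmas 4.2 and 4.3 with Theorem 3.1.

REMARK 4.1. The test involves the kernel not at all, and the dimension and bandwidths only through the weights. Its failure cannot be seen on a design with a density. Indeed, (R) gives $\sum_{j\le n}h_j^p\le Cnh_n^p$, so (3.4) holds with $\Phi(y)=y$ for every gain sequence allowed by (R).

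## 5. Critical Choice of $a$

We now evaluate the test for the bandwidths used in [9]. Let

$$
h_n=hn^{-r/p}\quad(h>0,\ 0<r<1),\qquad a_n=\alpha_n/n,\tag{5.1}
$$

where $\{\alpha_n\}$ is a nonincreasing sequence in $(0,1]$ with a positive limit. Conditions (H) and (R) are then satisfied.

THEOREM 5.1. *Assume (K), (F), (F′) and (5.1). The estimator is universally $\Phi$-consistent if and only if*

$$
\max\{\alpha_n-(1-r),\,0\}\,\log\log n=O(\phi(n)).\tag{5.2}
$$

PROOF. Put $\epsilon_n=\alpha_n-1+r$. From (1.2),

$$\log w_n=\sum_{j\le n}\epsilon_j/j+O(1).$$

If $\epsilon_n\le0$ eventually, then (5.2) holds and Corollary 3.2 applies. Otherwise $\epsilon_n$ is positive and nonincreasing, so for some constant $C_0$,

$$
l\,\epsilon_{2^{k+l}}-C_0\le\log_2(\omega_{k+l}/\omega_k)\le l\,\epsilon_{2^k}+C_0.\tag{5.3}
$$

Suppose that (5.2) holds, so that $\epsilon_{2^k}\log_2k\le C_1\phi_k$. For $\lambda>C_0$, (5.3) gives

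$$\tau(k,\lambda\phi_k)\ge(\lambda-C_0)C_1^{-1}\log_2k.$$

Statement (b) of Lemma 4.1 follows on taking $\lambda$ large.

Suppose that (5.2) fails, and fix $\lambda$. There are arbitrarily large $k$ such that

$$\epsilon_{2^k}\log_2k\ge2(\lambda+C_0)\phi_k.$$

Put $l=\lceil\frac12\log_2k\rceil$. By (5.3), $\tau(i,\lambda\phi_i)\le l$ for every $i\le k-l$. Hence

$$\sum_i2^{-\tau(i,\lambda\phi_i)}\ge(k-l)2^{-l},$$

and the right side is unbounded. Statement (c) of Lemma 4.1 thus fails for $\varepsilon=1$. In both cases Theorem 4.1 gives the conclusion.

COROLLARY 5.1. *Assume (K), and let $a_n=a/n$ and $h_n=hn^{-r/p}$, with $0<a\le1$, $h>0$ and $0<r<1$.*

(i) *The estimator is strongly universally pointwise consistent if and only if $a\le1-r$.*

(ii) *If $a>1-r$ and $\phi$ satisfies (F) and (F′), then it is universally $\Phi$-consistent if and only if $\log\log y=O(\phi(y))$.*

(iii) *For the estimator of Ahmad and Lin, which has $a=1$, there is a distribution with $E|Y|<\infty$ such that $\limsup m_n(x)=\infty$ w.p.1 for $\mu$-a.e. $x$.*

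PROOF. Take $\alpha_n=a$ in Theorem 5.1. For (iii), use also the last assertion of Theorem 4.1.

Under the smoothness assumptions of [9], and for $p/(p+4)<r<1$ and $a>(1-r)/2$, the asymptotic variance is proportional to $a^2/(2a+r-1)$. It is least at $a=1-r$. By Corollary 5.1, this is also the largest coefficient that gives strong universal pointwise consistency. By Theorem 5.1, a nonincreasing coefficient may exceed it by $O(1/\log\log n)$, and by no more, without losing that property.

## References

[1] AHMAD, I. A. and LIN, P.: *Nonparametric sequential estimation of a multiple regression function*, Bull. Math. Statist., **17** (1976), 63–75.

[2] ALGOET, P. and GYÖRFI, L.: *Strong universal pointwise consistency of some regression function estimates*, J. Multivariate Anal., **71** (1999), 125–144.

[3] DEVROYE, L.: *On the almost everywhere convergence of nonparametric regression function estimates*, Ann. Statist., **9** (1981), 1310–1319.

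[4] DEVROYE, L. P. and WAGNER, T. J.: *On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination*, Z. Wahrscheinlichkeitstheor. Verw. Geb., **51** (1980), 15–25.

[5] EVANS, L. C. and GARIEPY, R. F.: *Measure theory and fine properties of functions*, CRC Press, Boca Raton, (1992).

[6] GREBLICKI, W. and PAWLAK, M.: *Necessary and sufficient consistency conditions for a recursive kernel regression estimate*, J. Multivariate Anal., **23** (1987), 67–76.

[7] GYÖRFI, L., KOHLER, M., KRZYŻAK, A. and WALK, H.: *A distribution-free theory of nonparametric regression*, Springer, New York, (2002).

[8] HALL, P. and HEYDE, C. C.: *Martingale limit theory and its application*, Academic Press, New York, (1980).

[9] ISOGAI, E.: *A class of nonparametric recursive estimators of a multiple regression function*, Bull. Inform. Cybernet., **20**, No. 3–4 (1983), 33–44.

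[10] JAMISON, B., OREY, S. and PRUITT, W.: *Convergence of weighted averages of independent random variables*, Z. Wahrscheinlichkeitstheor. Verw. Geb., **4** (1965), 40–44.

[11] KRZYŻAK, A. and PAWL AK, M.: *Almost everywhere convergence of a recursive regression function estimate and classification*, IEEE Trans. Inform. Theory, **30** (1984), 91–93.

[12] WALK, H.: *Strong universal pointwise consistency of recursive regression estimates*, Ann. Inst. Statist. Math., **53** (2001), 691–707.
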